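\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\A}{\mathcal{A}}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal stopping for L\'evy processes via $A$-transform:
a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Boguslavskaya (arXiv:1403.1816) proposes an optimal stopping time and a
value function for a L\'evy process whenever the reward is co-monotone with its $A$-transforms.
We show that this theorem is false as stated, so it cannot be proved at full strength. For a
scaled Poisson process and the reward $5+2\cos y$, every transform is an increasing affine
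function of the reward, yet the proposed stopping time and the proposed value are both wrong.

We give a short proof of a corrected theorem for continuous rewards and transforms, with
co-monotonicity understood in the strong sense that the original argument uses. The original
conclusion then holds at every starting point in the proposed stopping set. It holds at all
starting points under one additional condition, which limits the dependence of the transform on
the starting point and is automatic for monotone rewards.
\end{abstract}

\tableofcontents

\section{Introduction}

Many one-sided stopping problems for a L\'evy process can be solved by writing the reward as an
expected function of the maximum of the process \cite{Mordecki,NS,KS,Surya,MM}. Verification
theorems of this kind for two-sided problems are given in \cite{CST,MO}. Boguslavskaya \cite{B}
proposed an explicit recipe for general non-monotone rewards, in which the maximum is replaced by
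the position $\eta(x)$ where the reward is largest along the path.

Let $X$ be a real L\'evy process with $X_0=0$, let $q>0$, and let $\mathcal M$ be the set of
stopping times of the completed natural filtration $(\mathcal F_t)$. For a reward $g$ the problem is
\begin{equation}\label{problem}
V^*(x)=\sup_{\tau\in\mathcal M}J(x,\tau),\qquad
J(x,\tau)=\E\left(e^{-q\tau}g(x+X_\tau)\right).
\end{equation}
Discounted quantities are taken to be $0$ on $\{\tau=\infty\}$.

The recipe of \cite{B} attaches to each point $z$ a transform $Q_z=\A^{\eta(z)}\{g\}$ of the
reward, and stops on entering $S=\{z: Q_z(z)\ge0\}$. Theorem 3.1 of \cite{B} asserts that this
rule is optimal, and gives a formula for $V^*$, provided each $Q_z$ is co-monotone with $g$ where
$Q_z\ge0$.

That assertion is false, and the theorem proved here is therefore weaker. Our results are as
follows. Throughout, $g$ and its transforms are continuous and satisfy the averaging identity
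(\ref{avg}).
\begin{itemize}
\item Both conclusions of \cite[Theorem 3.1]{B} can fail when every $Q_z$ is an increasing affine
function of $g$ (Section \ref{poisson}). The reward in this example is an entire power series, a
class admitted in \cite{B}.
\item Under the strong form (C) of co-monotonicity, both conclusions hold for starting points in
$S$. They hold for all starting points if, in addition, there is a point $a$ such that $Q_y=Q_a$
whenever $Q_a(y)\ge0$ (Theorem \ref{main}).
\item The additional condition holds for monotone rewards, and it follows from (C) for a class of
non-monotone analytic rewards (Proposition \ref{auto}).
\item Under two weaker readings of co-monotonicity the original assertion fails already for
Brownian motion, with $g(y)=y^3$ and $g(y)=y^2$ respectively (Sections \ref{cubic} and
\ref{square}).
\end{itemize}

The corrected theorem is proved by comparing the supremum over a path with the supremum over its
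final part. This comparison is not new. It appears in Christensen, Salminen and Ta
\cite[Lemma 2.2]{CST}, who follow F\"ollmer and Knispel \cite{FK}, and in \cite[Lemma 3.1]{B}; see
also Bank and F\"ollmer \cite{BF}. For monotone rewards the result is essentially that of Surya
\cite{Surya}. The proofs in \cite{CST,MM,MO} use excessive functions and optional sampling for the
upper bound, and a separate computation for the candidate stopping time. Here one identity gives
both, and the two long computations with Laplace integrals in \cite{B} are not needed. To our
knowledge the counterexamples and the correction have not been noted before. No result of \cite{B}
is used.

\section{Definitions}

\subsection{$A$-transform}

Let $\nu$ be a random variable and $\varphi(u)=\E e^{u\nu}$. The transform $\A^\nu$ of \cite{B} is
the linear operation that replaces $e^{uy}$ by $e^{uy}/\varphi(u)$:
$$
g(y)=\int e^{uy}\rho(du)\quad\Longrightarrow\quad
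\A^\nu\{g\}(y)=\int\frac{e^{uy}}{\varphi(u)}\,\rho(du).
$$
Here $\rho$ may involve derivatives of point masses. In particular $y^n$ is sent to the Appell
polynomial $A_n(y)$ defined by
\begin{equation}\label{appell}
\frac{e^{uy}}{\varphi(u)}=\sum_{n\ge0}A_n(y)\frac{u^n}{n!},
\end{equation}
and a power series is transformed term by term \cite[Sections 2.1 and 5.2]{B}.

Integrating or differentiating the identity $\E\, e^{u(y+\nu)}/\varphi(u)=e^{uy}$ in $u$ gives
\begin{equation}\label{avg}
\E\,\A^\nu\{g\}(y+\nu)=g(y),\qquad y\in\mathbb R.
\end{equation}
Since \cite{B} allows formal operations, we must say what it means for a transform to exist. We
require that $g$ and $\A^\nu\{g\}$ be continuous real functions and that (\ref{avg}) hold with an
absolutely convergent expectation. This is automatic for an exponential polynomial when $\varphi$
is finite near its exponents. Section \ref{results} uses nothing else about the transform.

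\subsection{The random variable $\eta(x)$}

Let $e_q$ be an exponential time of rate $q$, independent of $X$. Let $R$ be the closure of
$\{X_t:0\le t\le e_q\}$, a compact set containing $0$. Following \cite{B}, $\eta(x)$ is the value
of $X$ at the earliest time in $[0,e_q]$ at which $g(x+X_t)$ is maximal. If a jump prevents the
maximum from being attained, we take the corresponding left limit. Thus
\begin{equation}\label{eta}
\eta(x)\in R,\qquad g(x+\eta(x))\ge g(x+r)\quad\text{for all }r\in R.
\end{equation}
Section \ref{results} applies to any measurable choice satisfying (\ref{eta}). As in \cite{B}, for
non-decreasing $g$ we take $\eta(x)=M:=\max R$, and for non-increasing $g$ we take
$\eta(x)=I:=\min R$.

We assume that the transforms
$$Q_z=\A^{\eta(z)}\{g\},\qquad z\in\mathbb R,$$
exist, and write $Q_z^+$ and $Q_z^-$ for their positive and negative parts.

\subsection{Co-monotonicity}

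The term ``co-monotone'' is not defined in \cite{B}. The argument there uses that a non-negative
value of $Q_z$ cannot decrease on moving to a point with at least the same reward. We adopt this
meaning: for all $z,y,y'$,
\begin{equation}\tag{C}
Q_z(y)\ge0\ \text{ and }\ g(y')\ge g(y)\quad\Longrightarrow\quad Q_z(y')\ge Q_z(y).
\end{equation}
Weaker readings are considered in Section \ref{counter}.

\section{Main results. The corrected solution}\label{results}

\subsection{The candidate stopping time and value function}

The candidates of \cite{B} are
$$
S=\{z:Q_z(z)\ge0\},\qquad \tau^+=\inf\{t\ge0:x+X_t\in S\},
$$
$$
V(x)=\E\,Q_Z^+(x+\eta(x)),\qquad\text{where } Z=x+X_{\tau^+}.
$$
On $\{\tau^+=\infty\}$ the last integrand is taken to be $0$. The conclusion asserted in
\cite[Theorem 3.1]{B}, for every $x$, is
\begin{equation}\label{claim}
J(x,\tau^+)=V^*(x)=V(x).
\end{equation}

\subsection{Auxiliary lemmas}

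Put
$$W_z(y)=\E\sup_{0\le t\le e_q}Q_z^+(y+X_t).$$
Under (C), a point of $y+R$ that maximizes $g$ also maximizes $Q_z^+$, so that
\begin{equation}\label{W}
W_z(y)=\E\,Q_z^+(y+\eta(y)).
\end{equation}

\begin{lemma}\label{tail}
For all $x,z$ and $\tau\in\mathcal M$ we have $\E\left(e^{-q\tau}W_z(x+X_\tau)\right)\le W_z(x)$.
Equality holds if $Q_z(x+X_t)\le0$ for all $t<\tau$.
\end{lemma}

\begin{proof}
Given $\mathcal F_\tau$, the event $\{\tau\le e_q\}$ has probability $e^{-q\tau}$. Given this event
as well, the pair $\big((X_{\tau+t}-X_\tau)_{t\ge0},\,e_q-\tau\big)$ has the law of $(X,e_q)$.
Hence, with $\sup\emptyset=0$,
\begin{equation}\label{markov}
\E\left(e^{-q\tau}W_z(x+X_\tau)\right)=\E\sup_{\tau\le t\le e_q}Q_z^+(x+X_t).
\end{equation}
The right side differs from $W_z(x)$ only by omitting the times $t<\tau$.
\end{proof}

\begin{lemma}\label{major}
For all $y,z$ we have $W_z(y)\ge g(y)$, with strict inequality if $Q_z(y)<0$. If {\rm(C)} holds and
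$y\in S$, then $W_y(y)=g(y)$.
\end{lemma}

\begin{proof}
Since $\eta(z)\in R$ and $Q_z$ is continuous, (\ref{avg}) gives
$$
W_z(y)\ \ge\ \E\,Q_z^+(y+\eta(z))\ =\ g(y)+\E\,Q_z^-(y+\eta(z)).
$$
If $Q_z(y)<0$, then by right-continuity of $X$ we have $Q_z<0$ on $y+R$ when $e_q$ is small enough.
This has positive probability, so the last term is positive. If (C) holds and $z=y\in S$, the
inequality is an equality by (\ref{W}), and the last term vanishes because
$Q_y(y+\eta(y))\ge Q_y(y)\ge0$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
Suppose that $g$ and the transforms $Q_z$ are continuous and satisfy {\rm(\ref{avg})} and {\rm(C)}.
\begin{enumerate}
\item[\rm(i)] We have $V^*\le W_z$ for every $z$, and {\rm(\ref{claim})} holds for every $x\in S$.
\item[\rm(ii)] Suppose also that there is a point $a$ such that
\begin{equation}\tag{H}
Q_y=Q_a\quad\text{for every $y$ with } Q_a(y)\ge0.
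\end{equation}
Then $S=\{Q_a\ge0\}$, $V^*=W_a$, and {\rm(\ref{claim})} holds for every $x\in\mathbb R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By the two lemmas, for every $\tau$,
$$
J(x,\tau)\le\E\left(e^{-q\tau}W_z(x+X_\tau)\right)\le W_z(x).
$$
(Since $g^+\le W_x$ and $W_x(x)<\infty$ by (\ref{W}), this also shows that $J(x,\tau)$ is well
defined in $[-\infty,\infty)$.) If $x\in S$, then $\tau^+=0$ and
$V(x)=W_x(x)=g(x)=J(x,\tau^+)$, so the bound with $z=x$ is attained.

(ii) Let $\sigma$ be the entrance time of $x+X$ into the closed set $D=\{Q_a\ge0\}$. By (H), every
$y\in D$ lies in $S$ and satisfies $W_a(y)=W_y(y)=g(y)$. The equality case of Lemma \ref{tail} gives
$$
J(x,\sigma)=\E\left(e^{-q\sigma}W_a(x+X_\sigma)\right)=W_a(x).
$$
By (i), $\sigma$ is optimal and $V^*=W_a$. If $y\notin D$, then $V^*(y)=W_a(y)>g(y)$ by Lemma
\ref{major}, so $y\notin S$ by (i). Hence $S=D$ and $\tau^+=\sigma$. Finally, $Q_Z=Q_a$ on
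$\{\tau^+<\infty\}$, while $Q_a^+$ vanishes on $x+R$ if $\tau^+=\infty$. Thus $V=W_a$ by (\ref{W}).
\end{proof}

\section{Properties of the additional condition}

\subsection{Rewards for which it is automatic}

\begin{prop}\label{auto}
Condition {\rm(H)} holds in each of the following cases.
\begin{enumerate}
\item[\rm(a)] The reward $g$ is monotone.
\item[\rm(b)] Condition {\rm(C)} holds, $\Prob(M>0)>0$, the functions $g$ and $Q_z$ are real
analytic, $g$ increases to $+\infty$ on some right half-line, and
$\limsup_{y\to-\infty}g(y)\le0$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Here $\eta(z)$, and hence $Q_z$, does not depend on $z$.

(b) Let $U$ be the set of $z$ such that $g$ is strictly increasing on $[z,\infty)$ and $g<g(z)$ on
$(-\infty,z)$. It is an interval unbounded above, and $\eta(z)=M$ for $z\in U$. Fix $a\in U$ and
write $Q=Q_a$. It suffices to show that $Q<0$ outside $U$.

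Suppose that $Q(y)\ge0$ for some $y\notin U$, and let $c=\inf U\ge y$. By continuity $g\le g(c)$ on
$(-\infty,c]$. By (C), $Q(c)\ge0$ and $Q$ is non-decreasing on $[c,\infty)$. Being analytic and
non-constant, $Q$ is strictly increasing there. Hence $g(c)=\E\,Q(c+M)>0$.

There is a point $s<c$ with $g(s)=g(c)$. Otherwise analyticity would make $g$ strictly increasing
on some interval $[c-\delta,c]$, and the assumption at $-\infty$ would give
$\sup_{(-\infty,c-\delta]}g<g(c)$. Then $U$ would contain points to the left of $c$.

For $m\ge0$ put $w=\max(c,s+m)$. Then $g(s+m)\le g(w)$ and $Q(w)\ge0$, so (C) yields
$$Q(s+m)\le Q(w)\le Q(c+m).$$
The last inequality is strict when $m>0$. Taking $m=M$ and averaging gives $g(s)<g(c)$, a
contradiction.
\end{proof}

Every polynomial of odd degree with positive leading coefficient meets the requirements on
analyticity and growth in (b).

\subsection{An exact criterion when $Q_Z$ is not random}

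The next statement identifies what is missing from the argument of \cite{B}.

\begin{prop}\label{exact}
Assume {\rm(C)} and fix $x$. Suppose that $\tau^+$ is a finite stopping time and that, almost
surely, $Z\in S$ and $Q_Z=Q_a$ for a fixed $a$. Then {\rm(\ref{claim})} holds at $x$ if and only
if, almost surely,
\begin{equation}\label{missing}
Q_Z(x+X_t)\le0\quad\text{for all }t<\tau^+.
\end{equation}
\end{prop}

\begin{proof}
We have $V(x)=W_a(x)\ge V^*(x)$ and $W_a(Z)=W_Z(Z)=g(Z)$. So (\ref{claim}) is equivalent to equality
in Lemma \ref{tail} for $z=a$ and $\tau=\tau^+$, and (\ref{missing}) is sufficient.

Conversely, suppose equality holds. Both sides equal $J(x,\tau^+)<\infty$, so by (\ref{markov}) the
suprema over $[0,e_q]$ and $[\tau^+,e_q]$ agree almost surely. On $\{e_q<\tau^+\}$ this says that
$Q_a(x+X_t)\le0$ for all $t\le e_q$. Since $e_q$ is independent of $X$ and has a positive density
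on $(0,\infty)$, (\ref{missing}) follows.
\end{proof}

The fourth equality in the proof of \cite[Lemma 3.2]{B} discards the times before $\tau^+$, and so
relies on (\ref{missing}). For a point $y$ visited before $\tau^+$, however, the definition of $S$
gives only $Q_y(y)<0$. This does not imply $Q_Z(y)\le0$.

\section{Examples covered by the corrected theorem}

\subsection{The perpetual put}

Let $g(y)=K-e^y$ with $K>0$. Then $\eta(z)=I$ and $Q_z(y)=K-e^y/\E e^{I}$, so (C) and (H) hold.
Theorem \ref{main} gives
$$
S=\left(-\infty,\ \ln(K\,\E e^I)\right],\qquad V^*(x)=\E\left(K-\frac{e^{x+I}}{\E e^I}\right)^+.
$$
Since $\tau=\infty$ is allowed, $g$ and $g^+$ have the same value function, and we recover the
solution of Mordecki \cite{Mordecki}.

\subsection{Non-monotone polynomials}

Let $X$ be a Brownian motion and $g=P-K$, where $P$ is any monic polynomial of odd degree. The
variables $\eta(z)$ do not depend on $K$, and $|\eta(z)|\le\sup_{t\le e_q}|X_t|$. Hence the monic
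polynomials $\A^{\eta(z)}\{P\}=Q_z+K$ have coefficients bounded uniformly in $z$.

Choose $L$ so that $P$ and all these polynomials increase on $[L,\infty)$, and $P<P(L)$ on
$(-\infty,L)$. For large $K$, every $Q_z$ is negative on $(-\infty,L]$. Then (C) holds, and so does
(H) with $a=L$, because $\eta(y)=M$ for $y\ge L$. Thus (\ref{claim}) holds for all $x$ when $K$ is
large enough.

\section{New examples. Failure of the original statement}\label{counter}

\subsection{A counterexample with affine transforms}\label{poisson}

\begin{prop}
Let $X=\pi N$, where $N$ is a Poisson process of rate $1$. Let $q=2$ and $g(y)=5+2\cos y$. Then
every $Q_z$ equals either $g$ or $3g-10$, so {\rm(C)} holds. Nevertheless,
$$
J(\pi,\tau^+)=\frac73,\qquad V^*(\pi)=3,\qquad V(\pi)=\frac{13}3 .
$$
\end{prop}

\begin{proof}
Let $T$ be the first jump time, so that $\Prob(T\le e_q)=\E e^{-2T}=1/3$. The process $g(z+X_t)$
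alternates between $5+2\cos z$ and $5-2\cos z$.

If $\cos z\ge0$, then $\eta(z)=0$ and $Q_z=g$. If $\cos z<0$, then
$\eta(z)=\pi\mathbf 1_{\{T\le e_q\}}$ and $\varphi(u)=(2+e^{\pi u})/3$. The zeros
$(\ln2)/\pi+(2k+1)i$ of $\varphi$ lie outside the closed unit disc, so (\ref{appell}) converges
absolutely at $u=\pm i$. Since $\varphi(\pm i)=1/3$, the term-by-term transform of the cosine series
is $3\cos y$. Therefore
$$Q_z(y)=5+6\cos y=3g(y)-10.$$
Identity (\ref{avg}) can be checked directly: $\frac23(5+6\cos y)+\frac13(5-6\cos y)=g(y)$.

Now $Q_\pi(\pi)=-1$ and $Q_{2\pi}(2\pi)=7$. Starting from $x=\pi$ we thus have $\tau^+=T$, $Z=2\pi$
and $Q_Z=g$. Hence
$$
J(\pi,\tau^+)=7\,\E e^{-2T}=\frac73,\qquad
V(\pi)=\E\,g(\pi+\eta(\pi))=\frac23\cdot3+\frac13\cdot7=\frac{13}3.
$$
Finally, $g(y+\pi)-g(y)-2g(y)=-10-8\cos y<0$. So $e^{-2t}g(\pi+X_t)$ is a positive
supermartingale, and $V^*(\pi)=g(\pi)=3$.
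\end{proof}

An increasing affine function of $g$ is co-monotone with $g$ in any sense of the word. Moreover $Z$
is constant here, so there is no ambiguity in the definition of $V$. Condition (\ref{missing})
fails because $Q_Z(\pi)=3$.

\subsection{Comparing only points where the transform is non-negative}\label{cubic}

One might ask only that $(g(y)-g(y'))(Q_z(y)-Q_z(y'))\ge0$ for $y,y'\in\{Q_z\ge0\}$, or that the
same inequality hold on all of $\mathbb R$ with $Q_z^+$ in place of $Q_z$. Neither is enough, even
together with (H).

Let $X$ be a standard Brownian motion, $q=1/2$ and $g(y)=y^3$. Then $\eta(z)=M$ is exponential with
mean $1$, so $1/\varphi(u)=1-u$ and
$$Q_z(y)=g(y)-g'(y)=y^2(y-3),$$
as in \cite[Section 4.2]{MM}. Both weaker conditions hold, and $S=\{0\}\cup[3,\infty)$. From $x=0$
the rule $\tau^+=0$ earns $0$, whereas waiting for the level $3$ earns $27e^{-3}$.

\subsection{Comparing on each interval separately. A two-sided problem}\label{square}

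One might ask only that $g$ and $Q_z$ move in the same direction on each interval where $Q_z\ge0$.
The two-sided example in \cite[Section 7]{B} needs such a reading. The transform used there for
large $z$ is $g-g'/\sqrt{2q}$, which is below $g$ on the increasing branch and above $g$ on the
decreasing branch, and so violates (C).

\begin{prop}
Let $X$ be a standard Brownian motion, $q=1/2$ and $g(y)=y^2$. For every $z$, the functions $g$ and
$Q_z$ are strictly monotone in the same direction on each component of $\{Q_z\ge0\}$. However,
$J(0,\tau^+)<V^*(0)$.
\end{prop}

\begin{proof}
Let $z>0$ and $Y=z+\eta(z)$, the point of $z+R$ farthest from $0$. For $-l<z<r$, the Laplace
transform of the Brownian exit time gives
$$
\Prob\big(z+R\subset(-l,r)\big)=1-\frac{\cosh(z-(r-l)/2)}{\cosh((r+l)/2)}.
$$
Differentiating in $r$ or in $l$, and then setting $l=r$, we obtain
$$
\Prob(\pm Y\in dr)=\frac{\sinh(r\pm z)}{2\cosh^2r}\,dr,\qquad r>z.
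$$
Consequently
$$
\mu:=\E Y=\int_z^\infty\frac{r\sinh z}{\cosh r}\,dr,\qquad \E Y^2=z^2+2\mu\coth z.
$$
Since $\sinh z/\cosh r<e^{z-r}<\cosh z/\cosh r$ for $r>z$, we have
\begin{equation}\label{mu}
(z+1)\tanh z<\mu<z+1.
\end{equation}
The transform of $y^2$ is $(y-\E\eta(z))^2-\operatorname{Var}\eta(z)$, that is,
$$
Q_z(y)=(y+z-\mu)^2+\mu^2-z^2-2\mu\coth z.
$$
By (\ref{mu}), $Q_z(0)=2\mu(\mu-z-\coth z)<0$. By symmetry $Q_{-z}(y)=Q_z(-y)$ and
$Q_0(0)=-\operatorname{Var}\eta(0)<0$. So the roots of each parabola $Q_z$ lie on opposite sides of
$0$, which proves the first assertion.

For the second we use the method of Beibel and Lerche \cite{BL}. The function $h(y)=y^2/\cosh y$ is
maximal exactly at $\pm b$, where $b\tanh b=2$ and $2<b<5/2$. The process $e^{-t/2}\cosh X_t$ is a
positive martingale, so
$$
J(0,\tau)=\E\left(e^{-\tau/2}\cosh(X_\tau)\,h(X_\tau)\right)\le h(b).
$$
Equality holds for the exit time from $(-b,b)$. The inequality is strict if $|X_\tau|\ne b$ on
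$\{\tau<\infty\}$.

At $z=b$, (\ref{mu}) gives $b<2+2/b<\mu<b+1<3b/2$. Using $\coth b=b/2$ we find
$$Q_b(b)=(\mu-b)(2\mu-3b)<0.$$
The function $z\mapsto Q_z(z)$ is even and is continuous near $b$, so $\pm b$ lie outside the
closure of $S$. Hence $J(0,\tau^+)<h(b)=V^*(0)$.
\end{proof}

\section{Conclusion and further development}

Under (C) it is optimal to stop at every point of $S$, but $S$ may miss points where stopping is
strictly better than waiting. The reason is that $Q_z$ inverts averaging over the fixed law of
$\eta(z)$, whereas the relevant law changes as the process moves. Condition (H) removes this
discrepancy on the set where it matters.

Another remedy is to replace the $A$-transform by a single continuous function $f$ that satisfies
(C) in place of $Q_z$ and solves
$$\E f(y+\eta(y))=g(y),\qquad y\in\mathbb R.$$
Then $\E f^+(y+\eta(y))$ majorizes $g$ and equals $g$ on $\{f\ge0\}$. The argument of Lemma
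\ref{tail} shows that it is the value function and that entering $\{f\ge0\}$ is optimal. This is a
version of the representation by expected suprema in \cite{CST}. In Section \ref{poisson} one may
take $f(y)=5+\min(2\cos y,4\cos y)>0$, which gives the correct rule of stopping at once. What is
lost is an explicit formula for $f$ in general.

\end{document}
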